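# How Good Must an Initial Point Be to Recover a Tensor Network with Loops?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search provably recovers low-rank matrices and tensor trains from linear measurements, given a good initial point. The known proofs use canonical forms that do not exist once the network has a loop, and the question has remained open for formats such as projected entangled pair states (PEPS). We answer it for networks with injective, well-conditioned cores on any graph of bounded degree. For a network with $n$ cores and any fixed restricted isometry constant below one, there is no spurious critical point within relative error $c/\sqrt n$ of the ground truth, and alternating least squares converges linearly from there. The order $1/\sqrt n$ is optimal, even for arbitrarily small isometry constants. The radius becomes independent of $n$ when the parent Hamiltonian of the ground truth has a spectral gap, and in particular for tensor rings. The proofs combine the incidence angle formula of Zhang and Zhang with a stable, size-independent version of the fundamental theorem of PEPS.

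## 1 Introduction

A tensor network represents an array with exponentially many entries by one small core at each vertex of a graph. Fitting the cores to data is a non-convex problem. For matrices and tensor trains, it is known to be tractable near the solution. Much less is known when the graph has loops, as it does for tensor rings [1] and PEPS [2]. A 2026 review [3] lists landscape and convergence guarantees for PEPS among the open problems of the area.

Fix a connected simple graph with $n\ge3$ vertices and maximum degree $\Delta$. Give each vertex $v$ one copy of $\mathbb R^r$, called a *leg*, for each incident edge, and let $\mathcal V_v$ be the tensor product of its legs. On the two legs of an edge $e$, place $\phi_e=r^{-1/2}\sum_{i=1}^r \mathbf e_i\otimes \mathbf e_i$. A *network of bond dimension $r$*, with cores $X_v:\mathcal V_v\to\mathbb R^p$, is the tensor
$$X=\Big(\bigotimes_v X_v\Big)\bigotimes_e\phi_e\ \in(\mathbb R^p)^{\otimes n}.$$
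We wish to recover such a tensor $Z$ from $m$ linear measurements $\mathcal A(Z)$ by solving
$$\min_{X_1,\dots,X_n}\ f_{\mathcal A}(X)=\|\mathcal A(X-Z)\|^2. \tag{1}$$
A critical point of (1) is *spurious* if $X\ne Z$.

How close to $Z$ can a spurious critical point lie? Inverting the cores of $Z$ reduces the question to a product of edge vectors, but it distorts distances by a factor exponential in $n$. We show that the true worst-case distance is of order $1/\sqrt n$. The obstruction at this scale is phase coexistence: $Z$ can contain a rare phase that is almost invisible to the gradient at a nearby point. A spectral gap removes the obstruction, and constant relative accuracy is then enough.

## 2 Related Work

**Thresholds for matrices.** Zhang, Sojoudi and Lavaei [4] obtained sharp landscape guarantees by optimizing over the measurement operator. Zhang and Zhang [5] found that the smallest isometry constant at which a given point can be critical is the cosine of an incidence angle. Their formula, a relative of Wielandt's inequality, is our starting point. Their estimate of the angle is specific to matrices.

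**Networks without loops.** Local recovery guarantees for hierarchical tensors and tensor trains appear in [6, 7, 8]. The factored gradient method of [8], for example, has a basin and a rate that deteriorate polynomially with $n$. Benign landscapes for tree networks are studied in [9]. These analyses rely on the fact that removing an edge disconnects the graph.

**Networks with loops.** Here the set of networks need not be closed [10], and tensor ring decomposition has spurious local minima even with full observations [11]. We know of no earlier explicit radius for (1) on general graphs. The *fundamental theorem* states that two injective networks representing the same tensor differ by a change of basis on each edge [12]. Theorem 11 makes it stable, with a constant independent of $n$. Parent Hamiltonians [13] have been used to certify a reconstruction when they have a gap [14]; Theorem 11 needs no gap.

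**Borrowed techniques.** Our use of well-separated edges is modeled on conditioning arguments for Markov random fields [15, 16]. The gap estimates follow the method of Fannes, Nachtergaele and Werner [17]. The counterexample uses a polymer model on an expander, as in [18].

## 3 Our Approach: The Incidence Angle of a Network

We make one assumption on the measurements and one on the ground truth.

**Definition 1** ($\delta$-RIP). The operator $\mathcal A$ satisfies *$\delta$-RIP* if
$$(1-\delta)\|Y\|^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|^2$$
for every network $Y$ of bond dimension $3r$ on the given graph.

**Definition 2** (Conditioning). A network is *$\kappa$-conditioned* if each core is injective and has condition number at most $\kappa$.

Generic cores are injective when $p\ge r^\Delta$. Throughout, $Z$ is $\kappa$-conditioned and normalized to $\|Z\|=1$. The letters $C,c>0$ and the notation $O(\cdot)$ refer to constants that depend **only on $r,\Delta,\kappa$**, and not on $n$, $p$ or the graph.

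**Definition 3** (Threshold [5]). For $X\ne Z$, let $\delta_{\rm foc}(X)$ be the least $\delta$ for which some $\delta$-RIP operator makes the cores of $X$ a critical point of (1). Let $\delta_{\rm foc}(\mathcal B_\varepsilon)$ be its infimum over all networks of bond dimension $r$ with $0<\|X-Z\|\le\varepsilon$.

Let $T_v$ be the linear space of tensors obtained from $X$ by replacing the core $X_v$ with an arbitrary one, and let $T=\sum_vT_v$. Then $X$ is critical exactly when $\mathcal A(X-Z)\perp\mathcal A(T)$. The formula of [5] carries over to this setting.

**Lemma 4** (after [5, Theorem 4]). *We have $\delta_{\rm foc}(X)=\cos\theta$, where $\sin\theta=\operatorname{dist}(X-Z,T)/\|X-Z\|$.*

The lemma removes the measurements from the problem. What remains is to show that the secant $X-Z$ is nearly tangent. This is difficult because only the tensors are known to be close. The cores of $X$ are arbitrary, and small changes in many cores might cancel.

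## 4 Main results

For an edge $e=uv$, define the *local space*
$$S_e(X)=\{(X_u\otimes X_v)(\phi_e\otimes y)\}\subseteq\mathbb R^p\otimes\mathbb R^p,$$
where $y$ ranges over tensors on the other legs of $u$ and $v$. Let $P_e$ be the orthogonal projector onto $S_e(Z)$, acting as the identity at all other sites. Then $P_eZ=Z$. The operator $\sum_e(I-P_e)$ is the parent Hamiltonian of $Z$.

**Definition 5** (Gap). Let $\gamma$ be the largest number in $[0,1]$ such that
$$\gamma\operatorname{dist}(Y,\mathbb RZ)^2\le\sum_e\|(I-P_e)Y\|^2\qquad\text{for all tensors }Y, \tag{2}$$
and put $\chi=\min\{\sqrt n,\,1/\gamma\}$.

**Theorem 6.** *For every $\varepsilon>0$,*
$$\delta_{\rm foc}(\mathcal B_\varepsilon)^2\ \ge\ 1-C\chi^2\varepsilon^2 .$$
*Hence, if $\mathcal A$ satisfies $\delta$-RIP with $\delta<1$, then (1) has no spurious critical point with $\|X-Z\|\le c\sqrt{1-\delta^2}/\chi$.*

Since $\chi\le\sqrt n$, a radius of order $1/\sqrt n$ requires no assumption on the gap. This order cannot be improved.

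**Theorem 7.** *There is an absolute constant $\kappa_0$ with the following property. For every $\delta\in(0,1)$ and arbitrarily large $n$, there are a cubic graph on $n$ vertices, a $\kappa_0$-conditioned $Z$ with $r=2$ and $p=8$, and a $\delta$-RIP operator, such that (1) has a spurious critical point with $\|X-Z\|\le C_\delta/\sqrt n$. Here $C_\delta$ depends only on $\delta$.*

In two important cases, the radius does not depend on $n$.

**Theorem 8.** *(a) On any graph, if $\kappa^2\le1+1/(2\Delta)$, then $\gamma\ge1/2$. (b) On a cycle, $\gamma$ is bounded below by a positive function of $\kappa$ alone.*

The same estimates control an algorithm. One step of *randomized alternating least squares* picks a vertex uniformly at random and minimizes (1) over its core.

**Corollary 9.** *Let $\mathcal A$ satisfy $\delta$-RIP with $\delta<1$, and let $\|X^{(0)}-Z\|\le c(1-\delta)/\chi$. Then*
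$$\mathbb E\,f_{\mathcal A}(X^{(t)})\le\Big(1-\frac{c(1-\delta)^2}{n}\Big)^tf_{\mathcal A}(X^{(0)}).$$

Each batch of $n$ updates therefore contracts the expected loss by a factor independent of $n$. The number of samples needed is nearly linear in the number of parameters.

**Corollary 10.** *If $\mathcal A$ has independent $N(0,1/m)$ entries and $m\ge C\delta^{-2}np\log n$, then with high probability the conclusions of Theorem 6 and Corollary 9 hold for all $\kappa$-conditioned $Z$ on the graph at once.*

The positive results rest on the following stability theorem. It says that changes in different cores cannot cancel, apart from changes of basis on the edges and rescalings.

**Theorem 11.** *Let $X$ be any network of bond dimension $r$ with $\varepsilon=\|X-Z\|\le c$. Then there are $p\times p$ matrices $F_v$, each acting on site $v$, such that*
$$X=\pm\exp\Big(\sum_vF_v\Big)Z,\qquad\sum_v\|F_v\|^2\le C\varepsilon^2 .$$

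## 5 Proof of Main Results

### 5.1 Notation and Proof of Lemma 4

We write $\|\cdot\|$ for the Euclidean norm of a tensor and the spectral norm of an operator, and $\|\cdot\|_F$ for the Frobenius norm. An operator on some of the sites acts as the identity on the others. We set $E=X-Z$.

We first check that every element of $T$ has bond dimension $2r$. Root a spanning tree, and add to each tree edge a bit recording whether the replaced core lies below it. A vertex uses $X_v$ if its parent bit equals the sum of its child bits, its replacement core if the parent bit exceeds that sum by one, and zero otherwise. The root has parent bit one.

On a connected graph, direct sums of cores represent sums of networks. So RIP holds on the linear space $T+\mathbb RZ$, which contains $E$. Therefore
$$|\langle\mathcal AE,\mathcal A\xi\rangle-\langle E,\xi\rangle|\le\delta\|E\|\|\xi\|\qquad\text{for all }\xi\in T. \tag{3}$$
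At a critical point the first term vanishes, so $\delta\ge\cos\theta$.

Conversely, let $W$ be the projection of $E$ onto $T^\perp$, and let $\Pi_E,\Pi_W$ project onto the spans of $E$ and $W$. The matrix $H=I-\Pi_E+\Pi_W$ satisfies $\|H-I\|=\cos\theta$ and $HE=W\perp T$. So $\mathcal A=H^{1/2}$ attains the bound. ∎

### 5.2 Proof Sketch of Theorem 11

The complete proof is in Appendix A. Let $\eta_e$ measure the angle between $S_e(X)$ and $S_e(Z)$. A well-conditioned network gives constant weight to every direction in its local space, whatever operator is applied to distant sites. Applied to $Z$, this shows that each $\eta_e$ is $O(\varepsilon)$. A local argument then aligns the cores of $X$ with those of $Z$, with errors controlled by the incident $\eta_e$.

In particular, $X$ is well-conditioned too. We may thus apply the projectors $P_e$ to $X$ one after another along well-separated edges, and each removes squared norm at least $c\eta_e^2$. Together they remove at most $\varepsilon^2$. This upgrades the bound on $\max_e\eta_e^2$ to a bound on $\sum_e\eta_e^2$.

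### 5.3 Proof of Theorem 6

**Lemma 12.** *If $0<\varepsilon=\|E\|\le c/\chi$, then there are $\xi_v\in T_v$ whose sum $\xi$ satisfies*
$$\|E-\xi\|\le C\chi\varepsilon^2,\qquad\sum_v\|\xi_v\|^2\le C\varepsilon^2 .$$

*Proof.* Take $F=\sum_vF_v$ from Theorem 11. Then $\|F\|\le C\sqrt n\,\varepsilon$. Also $F_vX\in T_v$, because it is obtained by replacing $X_v$ with $F_vX_v$.

*Case $\chi=\sqrt n$.* Here $\|F\|\le1/2$, so the sign in Theorem 11 is positive. With $\xi_v=F_vX$ we have
$$E=(I-\exp(-F))X=g(F)\xi,\qquad g(z)=\frac{1-\exp(-z)}{z}.$$
The power series gives $\|g(F)-I\|\le\|F\|$. Hence $\|\xi\|\le2\varepsilon$ and $\|E-\xi\|\le2\|F\|\varepsilon$. Both claims follow.

*Case $\chi=1/\gamma$.* For complex $t$, let $Y(t)=\exp(tF)Z$. Choose $R=c_1\sqrt\gamma/\varepsilon$, with $c_1$ so small that $R^2\sum_v\|F_v\|^2\le\gamma/(16\Delta)$. The hypothesis on $\varepsilon$ ensures $R\ge2$.

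For $e=uv$, the tensor $\exp(-t(F_u+F_v))Y(t)$ is obtained from $Z$ by operators away from $u$ and $v$, so it is fixed by $P_e$. For $|t|\le R$, it follows that
$$\|(I-P_e)Y(t)\|\le\|I-\exp(-t(F_u+F_v))\|\,\|Y(t)\|\le2R(\|F_u\|+\|F_v\|)\|Y(t)\| .$$
Square, sum over the edges, and apply (2) to real and imaginary parts. This gives
$$\operatorname{dist}(Y(t),\mathbb CZ)^2\le\|Y(t)\|^2/2.$$
Thus $W(t)=Y(t)/\langle Z,Y(t)\rangle$, with the bilinear pairing, is holomorphic on $|t|\le R$ and satisfies $\|W(t)-Z\|\le1$. By Cauchy's estimates,
$$\|W(1)-Z-W'(1)\|\le\sum_{k\ge2}(k-1)R^{-k}\le\frac4{R^2}\le\frac{C\varepsilon^2}{\gamma}.$$

Now $X=aW(1)$ with $a=\langle Z,X\rangle$ and $|a-1|\le\varepsilon$. So $\xi=(a-1)W(1)+W'(1)$ satisfies the first claim. Moreover $W'(1)=(F-\mu)W(1)$, where $\mu=\langle Z,FW(1)\rangle$ and $|\mu|\le C\sqrt n\,\varepsilon$. Hence $\xi$ is the sum of the tensors
$$\xi_v=\frac1a\Big(F_v+\frac{a-1-\mu}{n}\Big)X\in T_v,$$
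and these satisfy the second claim. ∎

The lemma gives $\sin\theta\le C\chi\|E\|$ when $\chi\|E\|\le c$. After enlarging $C$, the same bound is trivial otherwise. Theorem 6 now follows from Lemma 4. ∎

### 5.4 Proof of the Corollaries

*Corollary 9.* The loss never increases. By RIP, every iterate has an error $\varepsilon$ with $\chi^2\varepsilon^2\le2c^2(1-\delta)$. For small $c$, Lemma 12 gives $\|E-\xi\|\le\tau\varepsilon$ with $\tau^2\le(1-\delta)/2$. So $\|\xi\|\ge\varepsilon/4$, and the cosine between $E$ and $\xi$ is at least $\sqrt{1-\tau^2}\ge(1+\delta)/2$. By (3),
$$\langle\mathcal AE,\mathcal A\xi\rangle\ge(1-\delta)\varepsilon^2/8 .$$
Updating core $v$ lowers the loss by $d_v$, the squared norm of the projection of $\mathcal AE$ onto $\mathcal A(T_v)$. Therefore
$$\langle\mathcal AE,\mathcal A\xi\rangle\le\sum_v\sqrt{2d_v}\,\|\xi_v\|\le C\varepsilon\Big(\sum_vd_v\Big)^{1/2}.$$
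Since $f_{\mathcal A}(X)\le2\varepsilon^2$, we obtain $\sum_vd_v\ge c(1-\delta)^2f_{\mathcal A}(X)$. The expected decrease in one step is $\frac1n\sum_vd_v$. ∎

*Corollary 10.* It suffices to verify RIP. Networks of bond dimension $3r$ are the image of a polynomial map of degree $n$ in $D\le np(3r)^\Delta$ variables. By Warren's theorem [19], $k\ge D$ such polynomials have at most $(Cnk/D)^D$ sign patterns. So the half-spaces $\{g:\langle g,Y\rangle>0\}$, indexed by these networks $Y$, have VC dimension $O(D\log n)$.

The Gaussian measure of the symmetric difference of two such half-spaces is their angle divided by $\pi$. Haussler's packing bound [20] therefore gives the unit-norm networks an $s$-net of size $(C/s)^{O(D\log n)}$ for every $s\in(0,1]$. By Dudley's inequality, their Gaussian width is $O(\sqrt{D\log n})$. The matrix deviation inequality [21, Section 9.1] then gives $\delta$-RIP for $m\ge C\delta^{-2}D\log n$. ∎

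Theorem 8 is proved in Appendix B.

## 6 Tightness of the Radius

We now prove Theorem 7. We place $Z$ and $X$ near the coexistence point of a low-temperature Ising model, so that the rare phase has much more weight in $Z$ than in $X$. Constants in this section are absolute.

**The network.** Take a family of cubic expanders [22]. Let $\Gamma$ be the line graph, which is 4-regular with $N=3n/2$ vertices. For a set $U$ of its vertices, let $\partial U$ be the edge boundary in $\Gamma$. There is $\alpha>0$ such that
$$|\partial U|\ge\alpha|U|\qquad\text{whenever }|U|\le N/2 .$$
Indeed, suppose that $w$ vertices of the cubic graph have all three edges in $U$, and that $k$ have one or two. Then $w\le n/2$, so expansion gives $w=O(k)$. Also $2|U|\le3w+2k$ and $|\partial U|=2k$.

Fix a large constant $\beta$, and let $h\in[0,1]$. Let each core be the diagonal $8\times8$ matrix whose entry at the bits $(b_1,b_2,b_3)$ is
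$$\exp\Big(-\frac\beta2\,\#\{i<j:b_i\ne b_j\}-\frac h4(b_1+b_2+b_3)\Big).$$
Its condition number is at most $\kappa_0=\exp(\beta+1)$. The network is proportional to
$$\psi_h=\sum_U\exp\big(-(\beta|\partial U|+h|U|)/2\big)\,\mathbf e_U,$$
where the basis tensor $\mathbf e_U$ stores the indicator of $e\in U$ at both ends of each edge $e$. Split $\psi_h=\psi_h^++\psi_h^-$ according to whether $|U|\le N/2$ or $|U|>N/2$. The empty set shows that $\|\psi_h^+\|\ge1$.

**The dominant phase changes slowly.** A *polymer* is a connected set $S$ in $\Gamma$ with $|S|\le N/2$. Its weight is $w(S)=\exp(-\beta|\partial S|-h|S|)$. Two polymers are *compatible* if they are disjoint and non-adjacent. Call $U$ *admissible* if all its components are polymers, and let
$$\Xi(h)=\sum_{U\text{ admissible}}\exp(-\beta|\partial U|-h|U|).$$
The Kotecký–Preiss theorem [23] states that $\Xi\ne0$, also for complex weights, provided that for every polymer $S$,
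$$\sum_{S'\text{ incompatible with }S}|w(S')|\exp|S'|\le|S|.$$
At most $16^k$ connected sets of size $k$ contain a given vertex. For complex $|h|\le2$, the left side is thus at most $5|S|\sum_{k\ge1}(16\exp(3-\alpha\beta))^k$. So the condition holds for large $\beta$.

Consequently $\log\Xi$ is holomorphic on this disc. Its real part is at most $3N$, and $0\le\log\Xi(0)\le N$. The Borel–Carathéodory and Cauchy inequalities give $|(\log\Xi)''|\le CN$ on $[0,1]$. Let $\omega_h$ be the restriction of $\psi_h$ to admissible sets, normalized to unit length. Since
$$\langle\omega_h,\omega_{h'}\rangle=\frac{\Xi((h+h')/2)}{\sqrt{\Xi(h)\Xi(h')}},$$
we obtain
$$\|\omega_h-\omega_{h'}\|\le C\sqrt N\,|h-h'|. \tag{4}$$

Take also $\alpha\beta\ge16$. Admissible sets satisfy $|\partial U|\ge\alpha|U|$, so those with $|U|\ge N/8$ have total weight at most $2^N\exp(-2N)\le\exp(-N)$. Every set with $|U|\le N/2$ is admissible. Hence
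$$\big\|\psi_h^+/\|\psi_h^+\|-\omega_h\big\|\le2\exp(-N/2), \tag{5}$$
and the mean of $|U|$ under the squared entries of $\psi_h^+$ is at most $N/4$.

**The rare phase changes quickly.** Let $\rho(h)=\|\psi_h^-\|^2/\|\psi_h^+\|^2$. Complementing $U$ shows that $1/2\le\rho(0)\le1$. The derivative of $\log\rho$ is the mean of $|U|$ in the $+$ part minus its mean in the $-$ part, so it is at most $-N/4$. Fix $\Lambda\ge3$. For large $N$, we can choose $0<h<h'\le1$ with
$$\rho(h)=\frac{\Lambda^2}{N},\qquad\rho(h')=\frac1{\Lambda^2N},\qquad h'-h\le\frac{16\log\Lambda}{N}.$$
Set $Z=\psi_h/\|\psi_h^+\|$ and $X=\psi_{h'}/\|\psi_{h'}^+\|$. Both norms lie in $[1,2]$, and normalizing $Z$ at the end changes no angle. By (4) and (5),
$$\|Z^-\|=\frac{\Lambda}{\sqrt N},\qquad\|X^-\|=\frac1{\Lambda\sqrt N},\qquad\|E+Z^-\|\le\frac{C\log\Lambda}{\sqrt N}. \tag{6}$$

**The incidence angle.** Let $\xi\in T$, and take a curve of networks $X(t)=X+t\xi+O(t^2)$. Apply Theorem 11 with $X$ as the reference network. For small $t$, it gives $X(t)=\exp(F(t))X$ with $\|F(t)\|\le C\sqrt n\,\|X(t)-X\|$. A limit point $F$ of $F(t)/t$ as $t\to0$ is a sum of single-site operators with
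$$\xi=FX,\qquad\|F\|\le C\sqrt n\,\|\xi\|.$$
Distinct basis tensors $\mathbf e_U$ differ at two or more sites, so $F$ has no matrix element between them. Hence
$$|\langle\xi,Z^-\rangle|=|\langle FX^-,Z^-\rangle|\le C\|\xi\|/\sqrt N.$$
Together with (6), this gives, for large $\Lambda$,
$$\cos\theta\le\frac{C\log\Lambda}{\Lambda-C\log\Lambda},\qquad0<\|E\|\le\frac{2\Lambda}{\sqrt N}.$$
Choose $\Lambda$ so that $\cos\theta\le\delta$. Lemma 4 supplies the operator. ∎

## 7 Conclusions

For injective, well-conditioned networks on graphs of bounded degree, the region free of spurious critical points has worst-case radius of order $1/\sqrt n$. For tensor rings and other gapped networks, it has constant radius. The incidence angle is central to both directions. It turns stability of the cores into a recovery guarantee, and it turns phase coexistence into a counterexample.

The results are local and assume the exact bond dimension. Corollary 9 counts core updates and does not address the cost of contracting a network. The counterexample is a critical point on an expander; we have not shown that it is a local minimum, or treated the square lattice. Networks that become injective only after merging cores are covered when the merged cores are the optimization variables. Removing that restriction is a natural next step.

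## Appendix A.1

We prove two lemmas toward Theorem 11. Let $P'_e$ be the orthogonal projector onto $S_e(X)$, and put
$$\eta_e=\|(I-P_e)P_e'\|.$$
Injectivity of the cores of $Z$ implies $\dim S_e(X)\le\dim S_e(Z)$. We identify $\mathcal V_v$ with a coordinate subspace of $\mathbb R^p$, with inclusion $\iota$. We write $Z_v=\hat Z_v\iota$, where $\hat Z_v$ is an invertible $p\times p$ matrix with condition number at most $\kappa$.

**Lemma 13.** *Let $X$ be $2\kappa$-conditioned, and let $e=uv$. Let $Y=OX$, where the operator $O$ acts only on sites that are neither equal nor adjacent to $u$ or $v$. Then every operator $K$ on the sites $u,v$ satisfies*
$$\|KY\|\ge c\,\|KP'_e\|\,\|Y\|.$$

**Lemma 14.** *Suppose that $\dim S_e(X)=\dim S_e(Z)$ and $\eta_e\le c$ for all $e$. After a change of basis on each edge, which alters neither $X$ nor its local spaces, we have*
$$X_v=\lambda_v(I+D_v)Z_v,\qquad\lambda_v\ne0,\qquad\|D_v\|^2\le C\sum_{e\ni v}\eta_e^2 .$$

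*Proof of Lemma 13.* Let $\mathcal N$ consist of $u$, $v$ and their neighbors, so $|\mathcal N|\le2\Delta$. By homogeneity, assume that each core in $\mathcal N$ has smallest singular value one. Let $\Phi$ be the product of $\phi_f$ over the edges $f$ touching $u$ or $v$. These edges have both ends in $\mathcal N$. Hence
$$Y=\Big(\bigotimes_{w\in\mathcal N}X_w\Big)(\Phi\otimes Y_1)$$
for some tensor $Y_1$, and $\|Y\|\le(2\kappa)^{2\Delta}\|Y_1\|$.

Removing the cores of the neighbors cannot increase a norm, so
$$\|KY\|\ge\|K(X_u\otimes X_v)\Phi\|\,\|Y_1\|=r^{-b/2}\|KB\|_F\,\|Y_1\| .$$
Here $b\le2\Delta$ is the number of edges leaving $\{u,v\}$, and $By=(X_u\otimes X_v)(\phi_e\otimes y)$. The map $B$ has range $S_e(X)$ and smallest singular value at least one. Thus $\|KB\|_F\ge\|KP_e'\|$. ∎

*Proof of Lemma 14.* Put $G_v=\hat Z_v^{-1}X_v$. Fix $e=uv$, and write $\mathcal V_u=\mathbb R^r\otimes\mathcal V_u'$, with the leg of $e$ first. For $a\in\mathcal V'_u$, define the $p\times r$ matrices
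$$J_u(a):y\mapsto\iota(y\otimes a),\qquad G_u(a):y\mapsto G_u(y\otimes a).$$
Note that $J_u(a)^TJ_u(a')=\langle a,a'\rangle I_r$. Let $\mathcal J_u$ be the space of all $J_u(a)$, and use the same notation at $v$. Let $\mathcal K$ be the span of the matrices $J_u(a)J_v(b)^T$. It consists of the matrices $I_r\otimes Q$, padded with zeros.

The map $(\hat Z_u\otimes\hat Z_v)^{-1}$ carries $S_e(Z)$ to $\mathcal K$ and has condition number at most $\kappa^2$. With $\eta=\kappa^2\eta_e$, we obtain
$$\operatorname{dist}_F(M,\mathcal K)\le\eta\|M\|_F\qquad\text{for all }M=G_u(a)G_v(b)^T. \tag{7}$$
Equality of the dimensions means that $y\mapsto(X_u\otimes X_v)(\phi_e\otimes y)$ is injective. So $M\ne0$ whenever $a,b\ne0$.

*Choosing a basis on $e$.* Fix nonzero $a_0,b_0$, and let $M_0=G_u(a_0)G_v(b_0)^T$. This matrix has rank at most $r$. A best rank-$r$ approximation of $I_r\otimes Q$ is $I_r\otimes Q_1$, where $Q_1$ is a best rank-one approximation of $Q$. By (7) and the Eckart–Young theorem, there are vectors $\alpha,\beta$ with
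$$\|M_0-J_u(\alpha)J_v(\beta)^T\|_F\le2\eta\|M_0\|_F .$$
Rescale $a_0$ so that $\alpha,\beta$ can be taken to be unit vectors, and set $g=G_v(b_0)^TJ_v(\beta)$. Then
$$G_u(a_0)g=M_0J_v(\beta)=J_u(\alpha)+O(\eta),$$
so $g$ is invertible. Replace $G_u(a)$ with $G_u(a)g$, and $G_v(b)$ with $G_v(b)g^{-T}$. This is a change of basis on $e$, and it preserves (7). We now have $G_u(a_0)=J_u(\alpha)+O(\eta)$.

*Consequences for the two cores.* For any $b$, the matrix $M=G_u(a_0)G_v(b)^T$ satisfies
$$M^TJ_u(\alpha)=G_v(b)(I+O(\eta)),\qquad\|M\|_F\le C\|G_v(b)\|_F .$$
Every $M'\in\mathcal K$ has $M'^TJ_u(\alpha)\in\mathcal J_v$. So (7) gives
$$\operatorname{dist}_F(G_v(b),\mathcal J_v)\le C\eta\|G_v(b)\|_F\qquad\text{for all }b. \tag{8}$$
In particular, after rescaling $b_0$, we have $G_v(b_0)=J_v(\beta')+O(\eta)$ for a unit vector $\beta'$. Exchanging the roles of the endpoints proves (8) at $u$ as well.

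A change of basis on another edge only applies an invertible map to the argument $b$, so it preserves (8). We can therefore arrange (8) at both ends of all edges simultaneously.

*Combining the legs.* Square (8) and sum over an orthonormal basis of vectors $b$. This gives
$$\|G_v-\mathcal Q_eG_v\|_F\le C\eta_e\|G_v\|_F,$$
where $\mathcal Q_e$ is the orthogonal projection onto the maps $\iota(I_r\otimes Q)$ that act as the identity on leg $e$. It discards the rows outside $\mathcal V_v$, takes the normalized partial trace over that leg, and puts the identity in its place. These projections commute, and their product over $e\ni v$ projects onto the multiples of $\iota$. Hence, for some scalar $\lambda_v$,
$$\|G_v-\lambda_v\iota\|_F^2\le C\|G_v\|_F^2\sum_{e\ni v}\eta_e^2 .$$
Since $G_v\neq0$ and the $\eta_e$ are small, $\lambda_v\ne0$ and $\|G_v\|_F\le C|\lambda_v|$. The matrix
$$D_v=\hat Z_v(G_v/\lambda_v-\iota)\iota^T\hat Z_v^{-1}$$
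has the required properties. ∎

## Appendix A.2

*Proof of Theorem 11.* Since $P'_eX=X$, we have $\|(I-P_e')Z\|\le\varepsilon$. Lemma 13, applied to the network $Z$ with $K=I-P'_e$, gives
$$\|(I-P'_e)P_e\|\le C\varepsilon<1.$$
This forces $\dim S_e(X)\ge\dim S_e(Z)$, so the dimensions are equal. For subspaces of equal dimension, $\|(I-P_e)P'_e\|=\|(I-P'_e)P_e\|$. Thus $\eta_e\le C\varepsilon$ and Lemma 14 applies. Each $D_v$ is $O(\varepsilon)$, so in the new bases $X$ is $2\kappa$-conditioned.

Color the edges greedily with at most $2\Delta^2$ colors, so that two edges of one color have no equal or adjacent endpoints. Let $e_1,\dots,e_k$ be one color class, and put
$$Y_0=X,\qquad Y_j=P_{e_j}Y_{j-1}.$$
These projectors commute and fix $Z$. Hence $\|Y_j\|\ge1-\varepsilon$, and
$$\sum_{j=1}^k\|(I-P_{e_j})Y_{j-1}\|^2=\Big\|\Big(I-\prod_jP_{e_j}\Big)(X-Z)\Big\|^2\le\varepsilon^2 .$$
Lemma 13, now applied to $X$ with $O=P_{e_1}\cdots P_{e_{j-1}}$, bounds the $j$th summand below by $c\eta_{e_j}^2$. Summing over the colors gives $\sum_e\eta_e^2\le C\varepsilon^2$. By Lemma 14,
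$$\sum_v\|D_v\|^2\le C\varepsilon^2 .$$

Set $F_v=\log(I+D_v)$ and $\lambda=\prod_v\lambda_v$. Then $X=\lambda\exp(\sum_vF_v)Z$ and $\sum_v\|F_v\|^2\le C\varepsilon^2$. Comparing norms gives
$$\big|\log|\lambda|\big|\le2\varepsilon+\sum_v\|F_v\|\le C\sqrt n\,\varepsilon .$$
Adding $n^{-1}(\log|\lambda|)I$ to each $F_v$ absorbs $|\lambda|$, and it preserves the bound on the sum of squares up to a constant. ∎

## Appendix B

We prove Theorem 8. Write $h_e=I-P_e$ and $H=\sum_eh_e$. The first two steps hold for arbitrary nonzero edge vectors $\phi_e$, and for physical dimensions that vary between sites.

**A comparison inequality.** Let $\mathcal I$ be a connected set of at least two vertices, and let $\mathcal G_{\mathcal I}$ be the common kernel of the $h_e$ with $e\subseteq\mathcal I$. After applying $\bigotimes_{v\in\mathcal I}\hat Z_v^{-1}$, the kernel of $h_{uv}$ consists of the tensors that lie in $\mathcal V_u\otimes\mathcal V_v$ at these two sites and contain the factor $\phi_{uv}$. These subspaces have commuting projectors. The map has condition number at most $\kappa^{|\mathcal I|}$, so
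$$\operatorname{dist}(Y,\mathcal G_{\mathcal I})^2\le\kappa^{2|\mathcal I|}\sum_{e\subseteq\mathcal I}\|h_eY\|^2 . \tag{9}$$
Taking all vertices shows that $\ker H=\mathbb RZ$ and $\gamma\ge\kappa^{-2n}$.

**Part (a).** Let $e=uv$ and $f=vw$ be distinct edges. If $Z_v$ is an isometry, then $P_e$ and $P_f$ commute. Indeed, on its range they act on different legs of $v$, and on the orthogonal complement both vanish.

In general, write $Z_v=LU$ with $U$ an isometry and $L$ invertible of condition number at most $\kappa$. The ranges of $P_e$ and $P_f$ are then $L(\mathcal G\oplus\mathcal G_1)$ and $L(\mathcal G\oplus\mathcal G_2)$, for mutually orthogonal spaces $\mathcal G,\mathcal G_1,\mathcal G_2$. Their nonzero principal angles are the angles between $\mathcal G_1$ and $\mathcal G_2$ in the norm $y\mapsto\operatorname{dist}(Ly,L\mathcal G)$. On $\mathcal G^\perp$, this norm has distortion at most $\kappa$.

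By Wielandt's inequality, which is the argument of (3) with the two inner products exchanged, the cosines of these angles are at most
$$\omega=\frac{\kappa^2-1}{\kappa^2+1}.$$
So the nonzero eigenvalues of $h_e+h_f$ are at least $1-\omega$. Equivalently,
$$h_eh_f+h_fh_e\succeq-\omega(h_e+h_f).$$
For disjoint edges, $h_eh_f\succeq0$. Each edge meets at most $2(\Delta-1)$ others, so $H^2\succeq(1-2(\Delta-1)\omega)H$. Therefore
$$\gamma\ge1-2(\Delta-1)\omega. \tag{10}$$
Under the hypothesis of (a), $\omega\le1/(4\Delta)$, and the claim follows.

**Part (b).** We show that a long arc, merged into one core, is nearly an isometry up to invertible maps on its two legs.

Let $Q_j=Z_j^TZ_j$, scaled so that $I\preceq Q_j\preceq\kappa^2I$. With $\varphi=\sum_i\mathbf e_i\otimes\mathbf e_i$, define
$$Q*Q'=(I\otimes\varphi^T\otimes I)(Q\otimes Q')(I\otimes\varphi\otimes I).$$
Define $R*Q'$ in the same way for a matrix $R$ on one leg. The operation is bilinear and preserves positive semidefiniteness. The Gram matrix of the arc $1,\dots,j$ is proportional to $Q_{[j]}=Q_1*\cdots*Q_j$.

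Let $R_0=I/r$, and define $z_j$ and $R_j$ by $R_{j-1}*Q_j=z_jR_j$ and $\operatorname{tr}R_j=1$. Then $I\preceq z_jR_j\preceq\kappa^2I$. After dividing $Q_j$ by $z_j$, we have
$$R_{j-1}*Q_j=R_j,\qquad\kappa^{-2}I\otimes R_j\preceq Q_j\preceq\kappa^2I\otimes R_j .$$
We construct matrices $L_j^\pm$ such that
$$L_j^-\otimes R_j\preceq Q_{[j]}\preceq L_j^+\otimes R_j,$$
starting from $L_1^\pm=\kappa^{\pm2}I$. Write $Q_j=\kappa^{-2}I\otimes R_j+N_j$. Then $N_j\succeq0$ and $R_{j-1}*N_j=(1-\kappa^{-2})R_j$. So the bounds pass from $j-1$ to $j$ with
$$L_j^\pm=\kappa^{-2}\operatorname{tr}_2Q_{[j-1]}+(1-\kappa^{-2})L_{j-1}^\pm,$$
where $\operatorname{tr}_2$ is the partial trace over the second leg. Since $\operatorname{tr}_2Q_{[j-1]}\succeq L_{j-1}^-$, the sequence $L_j^-$ is nondecreasing. The difference $L_j^+-L_j^-$ contracts by $1-\kappa^{-2}$ at each step. Hence
$$L_j^+\preceq\big(1+\kappa^4(1-\kappa^{-2})^{j-1}\big)L_j^- .$$

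Choose $\ell=\ell(\kappa)$ so that this factor is at most $3/2$ for all $j\ge\ell$. If $n<3\ell$, then $\gamma\ge\kappa^{-6\ell}$ by (9). Otherwise, cut the cycle into at least three arcs with lengths between $\ell$ and $2\ell$. Merge each arc into one core, and move its factors $(L_j^-)^{1/2}$ and $R_j^{1/2}$ into the two adjacent edge vectors.

The merged cores have squared condition number at most $3/2$. By (10), the merged network has gap at least $3/5$. The kernels of its local terms are the spaces $\mathcal G_{\mathcal I}$, where $\mathcal I$ is the union of two adjacent arcs. Each such $\mathcal I$ has at most $4\ell$ vertices, and each original edge lies in at most two of them. Inequality (9) therefore gives
$$\gamma\ge\tfrac3{10}\,\kappa^{-8\ell}.\qquad∎$$
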